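# The Time Cost of Disjoint Hope Chains in Byzantine Fault-Tolerant Distributed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlögl and Schmid showed that, with at most $f$ byzantine agents, $f+1$ disjoint hope chains suffice for believing a persistent fact. We determine how much time this condition loses in fault-free runs when every agent applies it to the occurrence of an event and to all nested hopes about that event, and announces everything it derives. For $f=1$, no time is lost, whatever the message delays and losses. For $f\ge2$ and unit delays, consider the directed networks in which all agents can gain belief by time $T\ge48f$. The worst-case time needed by the condition is $(\Theta(T/f))^f$. We also give a family of undirected $(2f+1)$-connected networks with $n$ agents in which belief takes time $O(f+\log n)$ under unit delays. For polylogarithmic $f$, the condition takes time $n^{o(1)}$ on this family if and only if $f=o(\log n\log\log n)$. Without nested hopes, it needs time $n^{1/2-o(1)}$ or more as soon as $f\ge\log_2 n$.

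## 1 Introduction

The epistemic analysis of distributed systems, which goes back to Halpern and Moses [7], provides a yardstick for the speed of a protocol. An agent cannot act before it knows the preconditions of its action [13], and protocols that act at exactly this moment can be unbeatable [3]. With byzantine agents, knowledge has to be replaced by *belief* $B_i\varphi$, and a message from $j$ conveys only the *hope* $H_j\varphi$ [9, 10]. A message relayed by several agents conveys a nested hope, or *hope chain*.

Schlögl and Schmid [16, Thm. 3.18] proved that $f+1$ disjoint hope chains for a persistent formula can be lifted to belief in it. Their fault detection algorithm and their condition for detecting events both build on this theorem. It is the epistemic counterpart of Dolev's disjoint-paths test [5].

A single application of such a test is known to be suboptimal. The exact criterion in fault-free runs is that no $f$ agents meet all message chains; see Maurer, Tixeuil and Défago [12] and Kuznets et al. [10]. Menger's theorem fails for time-respecting paths [8], already in the case relevant to $f=1$ [12, Fig. 1]. It also fails for paths of bounded length [11]. If a path of length $T$ survives any $f$ deletions, then $f+1$ disjoint paths may need length of order $T^{f+1}$ for fixed $f$; see Pyber and Tuza [15] and also Galil and Yu [6]. Bonomi, Farina and Tixeuil [2] accordingly noted that a test based on cuts can succeed earlier than one based on disjoint paths.

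These results do not settle the power of the condition in [16], for two reasons. First, an agent that has gained belief can announce it and become the origin of new chains, as is done in [2]. Second, the condition holds for *every* persistent formula, including the nested hopes themselves. An agent can thus come to believe $H_j\psi$ for a remote agent $j$. This erases all intermediate agents from the chain, so chains that used to intersect become disjoint. We therefore ask: *How far can lifting lag behind belief if all agents lift all nested hopes and announce all their conclusions?*

*Detailed contributions:* We compare the two in fault-free runs, for belief in the occurrence of an event.

1. For $f=1$, lifting succeeds at the very moment belief is gained, under arbitrary delays and losses (Theorem 4.1). Announcements thus repair the failure of Menger's theorem.
2. For $f\ge2$ and unit delays, suppose that all agents can gain belief by time $T\ge48f$. The worst-case lifting time over directed networks lies between $(T/54f)^f$ and $(6T/f)^f$ (Corollary 5.5). In the lower bound, lifting succeeds for *no* agent before that time, at any nesting depth.
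3. On a family of undirected $(2f+1)$-connected networks, with unit delays and polylogarithmic $f$, we locate a threshold at $f=\Theta(\log n\log\log n)$ (Corollary 6.4). Lifting takes time $n^{o(1)}$ below it and $n^{1-o(1)}$ above it, while belief always takes time $O(f+\log n)$.

The third result shows that lifting time is not governed by the length of disjoint paths. For $f\approx\log_2n$, disjoint paths in this family need length $n^{1-o(1)}$, and announcements without nesting need time at least $n^{1/2-o(1)}$. Nested lifting needs only $n^{o(1)}$.

Our lower bounds concern the lifting rule of Definition 3.1. They show how much can be gained by replacing it, and do not apply to agents that use other inferences. We measure time only and place no bound on message size.

*Paper organization:* Section 2 fixes the model, and Section 3 defines lifting. Sections 4, 5 and 6 contain results 1, 2 and 3, and Section 7 concludes. All proofs are in the appendix.

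## 2 The Basic Model

We use the framework of [9], as in [16]. There is a set $\mathcal A$ of $n$ **agents** with perfect recall, of which at most $f\ge1$ become byzantine in a run. Time is discrete and hidden from the agents. A **network** is a directed graph $G$ on $\mathcal A$, and correct agents send only along its **links**. It is **undirected** if the reverse of every link is a link.

A message sent at time $s$ depends on the sender's history at time $s$. It is either lost or received, together with the sender's name, at a later time. The **environment** freely chooses activations, deliveries, byzantine behavior, and the agents and times at which a fixed external event $o$ is observed. Every finite sequence of such choices extends to a run. A run is **fault-free** if no agent fails in it.

**Epistemics.** The formula $K_i\psi$ holds at a point if $\psi$ holds at all points where $i$ has the same history. Belief and hope are
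$$B_i\psi:=K_i(\mathit{correct}_i\to\psi),\qquad H_i\psi:=\mathit{correct}_i\to B_i\psi .$$
For an agent sequence $\sigma=(a_1,\dots,a_k)$, let $\overline H_\sigma\psi:=H_{a_1}\cdots H_{a_k}\psi$. This formula implies $\psi$ at every point where all agents in $\sigma$ are correct. We write $\epsilon$ for the empty sequence and $\circ$ for concatenation. Sequences are **disjoint** if they share no agent. Throughout, $\varphi:=\overline{\mathit{occurred}}(o)$ says that $o$ has really occurred at some agent.

**Definition 2.1.** Let $W\subsetneq\mathcal A$ be a set of **witnesses**. The **reference run** of $(G,W)$ is the fault-free run in which all agents are activated in every round, all messages take one time unit, and exactly the witnesses observe $o$. They do so simultaneously, and we count time from that moment. Let
$$T(G,W):=\max\{\operatorname{dist}_{G-X}(W\setminus X,\,i)\;:\;i\notin W,\ X\subseteq\mathcal A\setminus\{i\},\ |X|\le f\}.$$

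## 3 Basics of Lifting Nested Hope

The following protocol exploits disjoint hope chains for all formulas $\overline H_\sigma\varphi$ at once.

**Definition 3.1.** In the **lifting protocol**, $\Sigma_i(t)$ is the least set of agent sequences closed under three rules.

- **(O)** If $i$ has observed $o$ by time $t$, then $\epsilon\in\Sigma_i(t)$.
- **(R)** If $i$ has received a finite set $M$ of sequences from $j$ by time $t$, then $(j)\circ\sigma\in\Sigma_i(t)$ for all $\sigma\in M$.
- **(L)** If $\rho_0\circ\sigma,\dots,\rho_f\circ\sigma\in\Sigma_i(t)$ for non-empty, pairwise disjoint **prefixes** $\rho_0,\dots,\rho_f$, then $\sigma\in\Sigma_i(t)$.

Whenever it is activated, $i$ sends $\Sigma_i(t)$ along all its links. We say that $i$ **holds** $\sigma$ if $\sigma\in\Sigma_i(t)$, and that it has **accepted** if it holds $\epsilon$. The **flat** protocol uses (L) only for $\sigma=\epsilon$. Let $\Lambda(G,W)$ and $\Lambda^{\mathrm{flat}}(G,W)$ be the first times at which all agents have accepted in the respective reference runs.

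Rule (L) is [16, Thm. 3.18] for the formula $\overline H_\sigma\varphi$, where a message counts for exactly the chains it lists. The set of agents believed faulty in that theorem is empty in fault-free runs. We additionally allow prefixes with repetitions and premises that were themselves obtained by (L). This strengthens our lower bounds, and our upper bounds need neither extension.

The rules are monotone. Hence, a protocol that applies them less often, or sends only some of the sequences it holds, cannot accept earlier.

**Lemma 3.2.** *Both protocols have the following properties.*

*(a) At every point where $i$ holds $\sigma$, the formula $B_i\overline H_\sigma\varphi$ is true.*

*(b) In a fault-free run, if $(a_1,\dots,a_k)\circ\sigma\in\Sigma_i(t)$, then $(a_{q+1},\dots,a_k)\circ\sigma\in\Sigma_{a_q}(t-q)$ for $1\le q\le k$.*

A **message chain to $(i,t)$** is a non-empty sequence of delivered messages in which each message after the first is sent by the receiver of its predecessor, at or after that receipt, and the last one reaches $i$ by time $t$. It is **causal** if its first sender has observed $o$ when sending. A set of agents **meets** a chain if it contains one of its senders. The next lemma is the cut criterion of [10, 12] in the form we need.

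**Lemma 3.3.** *Consider a fault-free run in which $i$ has not observed $o$ by time $t$. If some $X\subseteq\mathcal A\setminus\{i\}$ with $|X|\le f$ meets all causal chains to $(i,t)$, then $B_i\varphi$ is false at time $t$, whatever the protocol. Otherwise, it is true under both protocols of Definition 3.1.*

Thus $T(G,W)$ is the time at which all agents believe $\varphi$ in the reference run of the lifting protocol, and no protocol achieves this earlier. We have $T\le\Lambda\le\Lambda^{\mathrm{flat}}$.

## 4 Belief Gain with One Tolerated Fault

For $f=1$, an agent may believe $\varphi$ although any two of its causal chains intersect. It turns out that, in this case, the announcements of intermediate agents always supply two disjoint chains.

**Theorem 4.1.** *Let $f=1$. In every fault-free run of either protocol, with arbitrary delays, losses and observation times, an agent has accepted at time $t$ if and only if it believes $\varphi$ at time $t$. In particular, $\Lambda^{\mathrm{flat}}=\Lambda=T$ for all $(G,W)$.*

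## 5 Belief Gain in Arbitrary Networks

Our examples are built from a thickened skip list [14]. Hierarchies of shortcuts over a long path are a familiar way of making disjoint paths long; see, e.g., [4].

**Definition 5.1.** Let $w\ge2$ and $K\ge D\ge1$, and let $w^D$ divide $N$. The **express line** $L(N,w,D,K)$ has agents $(p,c)$ for $0\le p\le N$ and $1\le c\le K$. We call $p$ the **position** of $(p,c)$.

- **Ordinary links** lead from each agent at position $p$ to all other agents at positions $p$ and $p+1$.
- **Express links** lead from $(p,\lambda)$ to $(p+w^\lambda,\lambda)$, for $1\le\lambda\le D$ and all multiples $p<N$ of $w^\lambda$.

A **block** of level $\lambda\in\{0,\dots,D\}$ is an interval $[p,p+w^\lambda]\subseteq[0,N]$ with $w^\lambda\mid p$. Blocks of level $0$ are called **gaps**.

Every gap is spanned by only $D$ express links. Nevertheless, deleting agents does little to the distances.

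**Lemma 5.2.** *Let $|X|<K$, and let $[0,p]$ be tiled by $b$ blocks. In $L(N,w,D,K)-X$, every agent at position $0$ has a path of at most $2b+4|X|(w-1)+1$ links to every agent at position $p$.*

For the upper bound, we combine a set-pair argument in the tradition of [11, 15] with the observation that an announcing neighbor supplies one chain for free.

**Theorem 5.3.** *For all $f\ge1$ and all $(G,W)$ with $T=T(G,W)<\infty$,*
$$\Lambda^{\mathrm{flat}}(G,W)\le T\binom{T+f-1}{f-1}+T-1 .$$

A matching example must give every agent early belief while preventing both announcements and useful nested lifts. We arrange $f+1$ express lines in a directed ring, with one witness each. Wherever an agent is located, $f$ of its chains must then traverse an entire line. Small separators around all agents ensure that no chain is ever shortened.

**Theorem 5.4.** *For all integers $f,w\ge2$, there is a directed network $G$ with a set $W$ of $f+1$ witnesses such that $T(G,W)\le24fw$, but no agent outside $W$ accepts before time $w^f/f$ in the reference run of the lifting protocol.*

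For large $w$, all agents in this network believe $\varphi$ at a time when only the witnesses have accepted. So Theorem 4.1 fails for every $f\ge2$.

**Corollary 5.5.** *Let $f\ge2$ and $T\ge48f$ be integers. The maximum of $\Lambda(G,W)$ over all directed networks with $T(G,W)\le T$ lies between $(T/54f)^f$ and $(6T/f)^f$. The same holds for $\Lambda^{\mathrm{flat}}$.*

## 6 Belief Gain in Well-Connected Networks

The ring relies on one-way links and small separators. We now remove both. In this section, $N=2^D$, the network $G$ is $L(N,2,D,K)$ with all reverse links added, and $K\ge\max\{D,2f+1\}$ is arbitrary. The witnesses are the agents at position $0$. This network is undirected and $K$-connected, and Lemma 5.2 gives
$$T(G,W)\le2D+4f+1 .$$

If $f\ge D$, then among any $f+1$ disjoint paths across a gap, one uses an ordinary link. So $f+1$ disjoint paths from $W$ to position $N$ have total length at least $N$. Announcements alone leave a polynomial delay.

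**Theorem 6.1.** *If $f\ge D$, then $\Lambda^{\mathrm{flat}}(G,W)\ge\sqrt{N/(f+1)}$.*

Nested hope changes this. Different chains can use the express links on different stretches of the line. Each chain covers the rest of its way by a nested lift, which does not add the agents it passes to the chain. The nested lifts can be accelerated recursively in the same manner.

**Theorem 6.2.** *Let $1\le m\le D$ be an integer and $0<\eta<1$. Put $S=\lceil(f+1)/m\rceil$ and $J=\lceil(S+1)\eta^{-(S+1)}\rceil$. Then*
$$\Lambda(G,W)\le10D\,2^m\,(9S)^J\,N^\eta .$$

No separator prevents nested lifts in $G$, so a lower bound must limit the speed of all of them simultaneously. We do so with a concave function of the distance covered.

**Theorem 6.3.** *For every $0<\beta<1$ there is a constant $C_\beta$, independent of $D$, $K$ and $f$, such that*
$$f\ge\frac{8D\ln D}{\ln(1/\beta)}+C_\beta D\quad\Longrightarrow\quad\Lambda(G,W)\ge N^\beta .$$

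The last two theorems meet at the same order of $f$.

**Corollary 6.4.** *Let $f=f(D)\ge1$ be bounded by a polynomial in $D$, and let $K=\max\{D,2f+1\}$, so that $n=(2^D+1)K$. As $D\to\infty$, we have $T=O(f+\log n)$, and:*

*(a) $\Lambda=n^{o(1)}$ if and only if $f=o(\log n\log\log n)$;*

*(b) $\Lambda=n^{1-o(1)}$ if $f=\omega(\log n\log\log n)$;*

*(c) $\Lambda^{\mathrm{flat}}\ge n^{1/2-o(1)}$ if $f\ge\log_2n$.*

## 7 Conclusions

We measured, in fault-free runs, the time lost by gaining belief in an event through disjoint hope chains. With announcements, the condition of [16] cannot be improved for one tolerated fault. For more faults, its worst-case cost over directed networks is $(\Theta(T/f))^f$ when $T\ge48f$. Even in highly connected undirected networks, replacing it by the cut criterion can reduce almost linear time to polylogarithmic time. In the same networks, for smaller $f$, nested hope reduces polynomial time to subpolynomial time.

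We have not determined the worst-case exponent of $T$ over undirected networks for fixed $f\ge2$. We also leave open whether the speed-up of Theorem 6.2 is possible with short messages.

## Appendix: Proofs

*Induction on derivations* means induction over the facts $\sigma\in\Sigma_i(t)$ of a run. They are ordered first by $t$, and then by the stage at which the rules generate $\sigma$.

### A Proofs for Sections 3 and 4

**Proof of Lemma 3.2.**

1. Fix a run and a time $t^*$, and let $C$ be the set of agents correct at $t^*$. For $i\in C$, $t\le t^*$ and $\sigma\in\Sigma_i(t)$, we claim:
   - if $\sigma=\epsilon$, then $\varphi$ holds at $t^*$;
   - if $\sigma=(j)\circ\sigma'$ with $j\in C$, then $\sigma'\in\Sigma_j(t-1)$.
2. We use induction on derivations. For (O), the observation is real because $i$ is correct. For (R), both $i$ and $j$ are correct, so the message was $\Sigma_j(s)$ for some $s<t$.
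3. For (L), one prefix $(a_1,\dots,a_k)$ lies entirely in $C$. Applying the hypothesis $k$ times gives $\sigma\in\Sigma_{a_k}(t-k)$. Applying it to this fact proves the claim.
4. Part (b) follows by iterating the claim.
5. For (a), use induction on $|\sigma|$, over all points at once. Let $i$ hold $\sigma$, and take any point where $i$ is correct and has the same history. Then $i$ holds $\sigma$ there too. If $\sigma=\epsilon$, the claim gives $\varphi$. If $\sigma=(j)\circ\sigma'$ and $j$ is correct, then $j$ holds $\sigma'$, so $B_j\overline H_{\sigma'}\varphi$ is true by induction. In all cases, $\overline H_\sigma\varphi$ is true at that point. ∎

**Proof of Lemma 3.3.**

1. Let $X$ meet all causal chains. For $j\notin X$, call $(j,s)$ *relevant* if $j=i$ and $s\le t$, or if $j$ starts, at a time $\ge s$, a message chain to $(i,t)$ that $X$ does not meet.
2. The relevant times of $j$ form an initial interval, during which $j$ does not observe $o$. Every message that $j$ receives in this interval from outside $X$ was sent at a relevant time of its sender.
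3. Build a run in which $o$ never occurs. The agents in $X$ are byzantine and send the same messages at the same times as before. Every other agent has the same history and sends the same messages at its relevant times, and is then delayed until after $t$. By step 2, all deliveries this requires are possible. Agent $i$ is correct and has the same history at time $t$, so $B_i\varphi$ is false.
4. Now suppose that no such $X$ exists. By (O) and (R), $i$ holds the reversed sender sequence $\sigma$ of every causal chain, so it believes $\overline H_\sigma\varphi$. At any indistinguishable point where $i$ is correct, the faulty agents miss one of these sequences. Hence $\varphi$ is true there. ∎

**Proof of Theorem 4.1.** Acceptance implies belief by Lemma 3.2. For the converse, let $\alpha(j)\le\infty$ be the time at which $j$ accepts.

1. A *tail* is a message chain whose first sender, its *source*, has accepted when sending, while each later message is sent before its sender accepts. Every causal chain has a suffix that is a tail: start at the last message whose sender had accepted.
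2. We claim the following. *If $t<\alpha(i)$, and $P,Q$ are tails to $(i,t)$ with sources $a\ne b$, respectively, where $\alpha(a)\le\alpha(b)$, then $b$ is a sender in $P$.* We use induction on $t$.
3. The tails have a common sender $y$. Otherwise, after erasing loops, their reversed sender sequences would be disjoint members of $\Sigma_i(t)$, and $i$ would have accepted.
4. If $y=b$, we are done. If $y=a$, then $a$ sends a non-first message of $Q$ at a time $s$ with $\alpha(b)\le s<\alpha(a)$, which is impossible.
5. Otherwise, $y$ sends non-first messages of $P$ and $Q$ at times $s,s'<\min\{t,\alpha(y)\}$. The parts of $P$ and $Q$ before these messages are tails to $(y,\max\{s,s'\})$ with sources $a$ and $b$. By induction, $b$ is a sender in $P$. This proves the claim.
6. Let $t<\alpha(i)$. If there is no causal chain to $(i,t)$, apply Lemma 3.3 with $X=\varnothing$. Otherwise, choose a source $b$ of a tail to $(i,t)$ with maximal $\alpha(b)$. Then $b\ne i$, and $\{b\}$ meets all causal chains by steps 1 and 2. By Lemma 3.3, $i$ does not believe $\varphi$. ∎

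### B Proofs for Section 5

**Proof of Lemma 5.2.** As long as the tiling contains a block whose express link has an end in $X$, replace that block by its $w$ sub-blocks. Every agent is an end of at most two express links, so at most $b+2|X|(w-1)$ blocks result.

Every position retains an agent. Hence a gap can be crossed by one ordinary link. Any other block of the tiling can be crossed by moving to the start of its express link and taking that link. One more link reaches the desired agent at position $p$. ∎

**Proof of Theorem 5.3.** We use Bollobás's theorem [1]: if $A_1,\dots,A_m$ have size at most $a$, if $X_1,\dots,X_m$ have size at most $b$, and if $A_c\cap X_d=\varnothing$ exactly when $c=d$, then $m\le\binom{a+b}{b}$. Put $M=T\binom{T+f-1}{f-1}$.

1. Let $i\notin W$, and let $u$ have a link to $i$. Consider the paths from $W\setminus\{u\}$ to $i$ in $G-u$ with at most $T$ links. Regard each as its set of agents other than $i$. By the definition of $T$, no set of at most $f-1$ agents meets all of them.
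2. Take a minimal subfamily $A_1,\dots,A_m$ with this property. For each $c$, some $X_c$ of size at most $f-1$ meets all $A_d$ with $d\ne c$, and therefore misses $A_c$. So $m\le\binom{T+f-1}{f-1}$.
3. The union of these paths has at most $M$ agents besides $i$, and no $f-1$ of them separate $W$ from $i$ in it. By Menger's theorem, it contains $f$ paths from $W$ to $i$ that share only $i$. Each has at most $M$ links and avoids $u$.
4. If $u$ accepts at time $s$, then by time $\max\{M,s+1\}$ agent $i$ holds the $f$ corresponding sequences and also $(u)$. So it accepts.
5. By induction, an agent at distance $d\ge1$ from $W$ accepts by time $M+d-1$. Finally, $d\le T$. ∎

**Proof of Theorem 5.4.**

1. *The ring.* Put $N=w^f$. For each $j\in\mathbb Z_{f+1}$, take a copy $L_j$ of $L(N,w,f-1,f+1)$, a witness $s_j$, and a set $Q_j$ of $f$ *gates*. Call the agents at position $N$ of $L_j$ its *hubs*. Add links from these hubs to all of $Q_j$. Add links from $s_j$ and all of $Q_{j-1}$ to all agents at position $0$ of $L_j$. Call this network $G^\circ$.

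2. *The network $G$.* Each non-hub has out-degree at most $2f+2\le f^3$. Replace its outgoing links by an out-tree rooted at it, of depth at most $3$ and out-degree at most $f$, whose leaves are its former out-neighbors. The other nodes of the tree are new agents, called *relays*.

   Let $V_j$ consist of $L_j$, $Q_j$, and the relays whose root lies in $L_j\cup\{s_j\}\cup Q_{j-1}$. The sets $V_j$ partition the non-witnesses. Finally, add links from every hub of $L_j$ to all other agents of $V_j$.

   Within $V_j$, assign position $N$ to $Q_j$ and position $0$ to the relays of $s_j$ and $Q_{j-1}$. Every other relay gets the position of its root. All links leaving $V_j$ start in $Q_j$, and all links entering $V_j$ end at position $0$.

3. *Belief is gained early.* Let $x\in V_j$, $x\notin X$ and $|X|\le f$. Obtain $X^\circ$ from $X$ by replacing each relay by its root. If $X^\circ$ contains a whole gate set, then it contains nothing else, and we start at $s_j$. Otherwise, every gate set has a member outside $X^\circ$, and we start at any witness outside $X^\circ$.

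   Follow the ring in $G^\circ-X^\circ$ to a hub of $L_j$. We traverse at most $f+1$ lines, each tiled by $w$ blocks. Count one entry link and one exit link per line, the last exit being the link of $G$ from the hub to $x$, if needed. By Lemma 5.2, we use at most
   $$(f+1)(2w+3)+4f(w-1)\le8fw$$
   links. Inserting the relays gives a walk in $G-X$ with at most $24fw$ links.

4. *Small separators.* Let $U_a$ consist of $a$ and its out-neighbors in $G$. All links leaving $U_a$ start in a set $X_a$ of at most $f$ agents. For a non-hub, take $X_a=U_a\setminus\{a\}$. For a hub of $L_j$, we have $U_a=V_j$ and take $X_a=Q_j$.

5. *No chain is shortened.* We show by induction on derivations that, if $x$ holds $(a)\circ\sigma$, then $x\in U_a$. This is clear for (R). For (L), consider a prefix $(a_1,\dots,a_k)$. By Lemma 3.2(b) and the hypothesis, $a,a_k,\dots,a_1,x$ is a walk in $G$, possibly with pauses. In particular, $a_k\in U_a$. If $x\notin U_a$, the prefix therefore contains a member of $X_a$. This cannot be true of $f+1$ disjoint prefixes.

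6. *The first acceptance.* Let $x\in V_j$ be a first non-witness to accept, at time $t$. By Lemma 3.2(b) and step 5, its $f+1$ prefixes give walks to $x$ with at most $t$ links each. They start at agents that accepted earlier, hence at distinct witnesses. They share no link, since their sets of senders are disjoint.

7. Exactly $f$ of these walks do not start at $s_j$. Each of them enters $V_j$ from $Q_{j-1}$, so it passes from position $0$ to position $N$ inside $V_{j-1}$. The links of $V_{j-1}$ that increase the position correspond one-to-one to those of $L_{j-1}$. Each gap has only $f-1$ express links, so one of the $f$ walks crosses it by an ordinary link. Summing over the gaps gives $ft\ge N$. ∎

**Proof of Corollary 5.5.** The bound of Theorem 5.3 increases with $T$ and is at most
$$(f+1)\binom{T+f-1}{f}\le\left(\frac{2e(T+f)}{f}\right)^f\le\left(\frac{6T}{f}\right)^f .$$
For the lower bound, use Theorem 5.4 with $w=\lfloor T/24f\rfloor\ge\max\{2,T/36f\}$. Since $f\le(3/2)^f$, we get $w^f/f\ge(T/54f)^f$. ∎

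### C Proofs for Section 6

**Proof of Theorem 6.1.** Let $P(t)$ be the largest position of an agent that has accepted by time $t$. Then $P(0)=0$.

Suppose that $P(t)>P(t-1)$. In the flat protocol, every non-empty sequence arises from (R). So an agent accepting at position $P(t)$ has $f+1$ walks with disjoint sets of senders. Each has at most $t$ links and starts at a position at most $P(t-1)$. As $f+1>D$, each gap between $P(t-1)$ and $P(t)$ is crossed by an ordinary link of one of these walks.

Hence $P(t)-P(t-1)\le(f+1)t$, and so $P(t)\le(f+1)t^2$. ∎

**Proof of Theorem 6.2.** Put $\Delta=9D\,2^m$.

1. *Short disjoint paths.* For positions $p\le q$, there are $m$ disjoint paths from position $p$ to position $q$ that stay within $[p,q]$ and have at most $\Delta$ links each.

   For the $c$-th path, where $1\le c\le m$, allow level $0$ and the levels $\lambda\in[1,D]$ with $\lambda\equiv c\pmod m$. Tile $[p,q]$ by its maximal blocks of allowed levels. The highest allowed level exceeds $D-m$ and contributes at most $2^m$ blocks. The blocks of any other level lie in at most two blocks of the next allowed level, so there are at most $2\cdot2^m$ of them.

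   Cross each block by at most two links, using only agents whose second coordinate is congruent to $c$ modulo $m$. This takes at most $4(D+1)2^m\le\Delta$ links. The paths for different $c$ are disjoint.

2. *A speed guarantee.* Let $\mathcal P(A,\beta)$ be the following statement about the reference run. For every sequence $\sigma$, if all agents at a position $p_0$ hold $\sigma$ by time $t_0$, then all agents at position $p_0+y$ hold $\sigma$ by time $t_0+Ay^\beta$, for $0\le y\le N-p_0$.

   The statement $\mathcal P(1,1)$ is true, because an agent can apply (L) to $f+1$ one-agent prefixes from the preceding position. In steps 3–6 we prove that, for $A\ge\Delta+2$ and $0<\beta\le1$,
   $$\mathcal P(A,\beta)\ \Longrightarrow\ \mathcal P(9SA,\beta'),\qquad\text{where }\beta'=\frac{\gamma}{1+\gamma},\quad\gamma=\beta+\dots+\beta^S. \tag{1}$$

3. *Scales.* Fix $\sigma$, $p_0$, $t_0$ and a target distance $Y\ge1$. Measure positions from $p_0$, and put $v=Y^{1/(1+\gamma)}$. Define
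   $$\gamma_0=0,\qquad\gamma_h=1+\beta\gamma_{h-1},\qquad y_h=(h+1)\lceil v^{\gamma_h}\rceil\qquad(h\le S).$$
   Then $1=y_0<y_1<\dots<y_S$. Moreover, $v^{\gamma_h}\le y_h\le4Sv^{\gamma_h}$ and $\beta\gamma_S=\gamma$.

4. *The prefixes.* Let $x$ be an agent at a position $p$ with $y_S<p\le Y$. For $1\le h\le S$, take the $m$ paths of step 1 from position $p-y_h$ to position $p-y_{h-1}-1$. All these $Sm\ge f+1$ paths are disjoint. Select $f+1$ of them, and assign to each its own agent $z$ at position $p-1$. If $\rho$ lists the agents of a path in reverse, its prefix will be $(z)\circ\rho$. These prefixes are disjoint.

5. *Their arrival times.* Consider a selected path with index $h$, and suppose that its first agent holds $\sigma$ by time $t$. By (R), all agents at position $p-y_{h-1}$ hold $\rho\circ\sigma$ by time $t+\Delta+1$. Apply $\mathcal P(A,\beta)$ to the sequence $\rho\circ\sigma$ to bring it to $z$, and then apply (R) once more. So $x$ holds $(z)\circ\rho\circ\sigma$ by time
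   $$t+\Delta+2+Ay_{h-1}^\beta\;\le\;t+A\bigl(1+4Sv^{\gamma_h-1}\bigr)\;\le\;t+5SA\,y_h/v .$$

6. *Induction on the position.* All agents at a position $p\le Y$ hold $\sigma$ by time
   $$t_0+Ay_S^\beta+5SA\,p/v .$$
   For $p\le y_S$, this follows from $\mathcal P(A,\beta)$. For $p>y_S$, use the bound for the positions $p-y_h$ in step 5, and apply (L). At $p=Y$, the bound is at most $t_0+4SAv^\gamma+5SAv^\gamma=t_0+9SA\,Y^{\beta'}$. This proves (1).

7. *Iteration.* We have
   $$\beta-\beta'=\frac{\beta^{S+1}}{1+\gamma}\ge\frac{\beta^{S+1}}{S+1}.$$
   Start from $\mathcal P(10D2^m,1)$. After at most $J$ applications of (1), the exponent is at most $\eta$. Taking $\sigma=\epsilon$ and $p_0=t_0=0$ gives the theorem. ∎

**Proof of Theorem 6.3.** Put
$$\delta=1-2^{\beta-1},\qquad Z^*=\left\lceil\frac{2\beta}{\sqrt\beta-\beta}\right\rceil,\qquad C_\beta=4+\frac{4Z^*}{\delta}.$$

1. *Hops.* Let $e_x(\sigma)$ be the first time at which $x$ holds $\sigma$. Whenever it is finite, associate with $(x,\sigma)$ a *hop* from an *anchor* to $x$.
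   - If $\sigma=(a)\circ\sigma'$, the anchor is $a$ and the *duration* is $e_x(\sigma)-e_a(\sigma')$. This is at least $1$ by Lemma 3.2(b).
   - If $\sigma=\epsilon$, the anchor is a dummy agent without links at position $0$, and the duration is $e_x(\epsilon)$.

   A hop is *express* if its ends are joined by an express link, and *plain* otherwise. We identify an express link with its reverse. We claim that *a plain hop spanning $p$ gaps has duration at least $p^\beta$*. For $\sigma=\epsilon$ and $x$ at position $N$, this is the theorem.

2. We use induction on derivations. The case $p=0$ is trivial and includes (O). A plain hop created by (R) follows an ordinary link, so $p\le1$ and the claim holds. Now let a plain hop $(x,\sigma)$ with $p\ge1$ be created by (L). Assume for contradiction that its duration is less than $p^\beta$.

3. *Routes.* Each of the $f+1$ prefixes $\rho=(a_1,\dots,a_k)$ defines a *route* from the anchor through $a_k,\dots,a_1$ to $x$. It consists of the hops of
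   $$(a_k,\sigma),\quad(a_{k-1},(a_k)\circ\sigma),\quad\dots,\quad(x,\rho\circ\sigma).$$
   By Lemma 3.2(b), these hops exist and the hypothesis applies to them. Their durations telescope, and $e_x(\rho\circ\sigma)\le e_x(\sigma)$. So they sum to less than $p^\beta$.

4. *Routes share no express link.* The anchor and $x$ are not joined by an express link. Hence every express hop on a route has an end different from both. This end belongs to the prefix of the route, and the prefixes are disjoint.

5. *The shape of a route.* From now on, consider only the $p$ gaps between the anchor and $x$. Every route spans each of them by some hop. In a given route, choose a plain hop that spans the most of them. Let $\ell$ be the number of gaps that this hop does not span, with $\ell=p$ if there is no plain hop. These *leftover* gaps form at most two intervals, at the ends of the range. By step 3, $\ell\ge1$.

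   Let $u$ be the number of leftover gaps not spanned by an express hop of the route. Assign each of them to a plain hop of the route that spans it. A hop $h$ receives $u_h\le\min\{p-\ell,\ell\}\le p/2$ gaps, and the chosen hop receives none. By step 3,
   $$(p-\ell)^\beta+\sum_hu_h^\beta<p^\beta .$$
   Since $(p-\ell)^\beta\ge(p-\ell)p^{\beta-1}$, it follows that $\sum_hu_h^\beta<\ell p^{\beta-1}$. This sum is at least $u^\beta$, and also at least $u(p/2)^{\beta-1}$. Writing $z=\log_2(p/\ell)\in[0,D]$, we obtain
   $$u<p\,2^{-z/\beta}\qquad\text{and}\qquad\ell-u>\delta\ell . \tag{2}$$

6. *For real $Z\ge0$, at most $4D$ routes satisfy $\beta(Z+2)\le z\le Z$.* Put $R=p2^{-Z}$ and $s=\lceil R/2\rceil$. Such a route has $\ell\ge R$, so its leftover gaps include the first $s$ or the last $s$ gaps. By (2), $u<R/4\le s/2$. So the route spans more than $s/2$ of these gaps by express hops.

   There are at most $2sD$ pairs consisting of one of the first or last $s$ gaps and an express link spanning it. By step 4, each pair is used by at most one route. The bound follows.

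7. *For $Z\ge0$, at most $4D/\delta$ routes satisfy $Z\le z<Z+1$.* With $R=p2^{-Z}$, such a route has $R/2<\ell\le R$. Its leftover gaps lie among the first and last $\lfloor R\rfloor$ gaps, which give at most $2RD$ pairs as in step 6. By (2), the route uses more than $\delta R/2$ of these pairs.

8. *Counting the routes.* For $Z\ge Z^*$, we have $\beta(Z+2)\le\sqrt\beta\,Z$. Put $Z_c=D\beta^{c/2}$. The intervals $[Z_{c+1},Z_c]$ with $c\ge0$ and $Z_c\ge Z^*$ cover all values $z$ with $Z^*\le z\le D$. As $Z^*\ge1$, there are at most $1+2\ln D/\ln(1/\beta)$ such intervals, and step 6 applies to each. Step 7 covers $0\le z<Z^*$. Therefore
   $$f+1\le4D\left(1+\frac{2\ln D}{\ln(1/\beta)}\right)+\frac{4DZ^*}{\delta}=\frac{8D\ln D}{\ln(1/\beta)}+C_\beta D,$$
   which contradicts the assumption on $f$. ∎

**Proof of Corollary 6.4.** We have $n=N^{1+o(1)}$ and $D=(1+o(1))\log_2n$. The bound on $T$ follows from Lemma 5.2, since $[0,p]$ is tiled by at most $D$ blocks.

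1. Let $f=o(D\log D)$. Fix $0<\eta<1$, and use Theorem 6.2 with $m=\lceil\eta D\rceil$. Then $S=o(\log D)$ and $J=D^{o(1)}$, so $(9S)^J=N^{o(1)}$. Thus $\Lambda\le N^{2\eta+o(1)}$. As $\eta$ is arbitrary, $\Lambda=n^{o(1)}$.
2. If $f\ne o(D\log D)$, then $f\ge cD\ln D$ for some $c>0$ and infinitely many $D$. Choose $\beta$ with $8/\ln(1/\beta)<c$. Theorem 6.3 gives $\Lambda\ge N^\beta$ for infinitely many $D$. This proves (a).
3. If $f=\omega(D\log D)$, then Theorem 6.3 applies to every fixed $\beta<1$ for large $D$. Also $\Lambda\le N$, by $\mathcal P(1,1)$. This proves (b).
4. Part (c) follows from Theorem 6.1, since $\log_2n\ge D$. ∎
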